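\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Channel Splitting Raises the Cut-off Rate to Within Two Bits of Capacity, and Two Bits Is Best Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Gallager's function $E_0$ can be raised by splitting a channel into successively decoded subchannels, when any finite number of subchannels and any labeling of the inputs are allowed. For every channel of finite capacity $C$ and every $\rho\in(0,1]$, the supremum of the sum of the values $E_0(\rho)/\rho$ is at least $C-c(\rho)$, where $c(\rho)=\psi(1)-\psi(1/(1+\rho))$ and $\psi$ is the digamma function. This constant cannot be lowered. For the cut-off rate it equals two bits. We also identify extremal channels. When $n$ copies of a channel are split optimally, the gap to $nC$ tends to $c(\rho)$, for every $\rho>0$, on the Gaussian channel with an average power constraint. The same holds on every finite input channel of positive capacity with smooth, light-tailed, linearly independent densities on the real line. On the binary erasure channel the gap is asymptotically strictly smaller.
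\end{abstract}

\section{Introduction}
The capacity $C$ of a memoryless channel tells us which rates can be used reliably, and Gallager's function $E_0(\rho)$ tells us at what cost. It determines the random coding exponent \cite{gallager}, and $E_0(\rho)/\rho$ is the rate above which the $\rho$-th moment of the work of a sequential decoder becomes unbounded \cite{guess}. The value $E_0(1)$ is the cut-off rate.

For binary input channels under the uniform input distribution, the relation between these quantities is well understood. Guill\'en i F\`abregas, Land and Martinez \cite{glm} proved that the binary erasure channel (BEC) and the binary symmetric channel (BSC) have the extreme $E_0$ curves among symmetric channels of a given capacity. Alsan \cite{alsan} extended this to curves passing through a given point. Without a bound on the input alphabet, however, the capacity gives no positive lower bound on $E_0$.

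The two quantities also behave differently when a channel is split into subchannels which are decoded one after the other. Mutual information is conserved, while $E_0$ can be created. Massey \cite{massey} observed this for the $M$-ary erasure channel. Pinsker \cite{pinsker} had shown that the cut-off rate per channel use can be brought close to $C$ by combining many copies of the channel. Ar\i kan \cite{split} placed both constructions in the framework of multilevel coding \cite{imai}. He asked what the limits of such gains are, and how fast the sum cut-off rate improves with the number $n$ of combined copies. These questions led to polar codes \cite{polar,origin}, and Alsan and Telatar \cite{at} proved that a polarization step never decreases the sum of the $E_0$ functions for $\rho\geq0$. The published constructions that we know, including polar codes with large kernels \cite{gry,wd}, give bounds on the gap to $nC$ which are of order $\sqrt n$ or larger.

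In this paper, we determine the limit of the gain when the number of subchannels and the labeling of the inputs are unrestricted. The labeling need not be a bijection, as it is in \cite{split}. We prove that the sum cut-off rate of every channel of finite capacity can be raised to within two bits of capacity, up to an arbitrarily small amount. The bound does not depend on the alphabets, and no combining is needed. Applied to $n$ copies of a channel, it leaves a gap of at most $2/n$ bits per use. The corresponding constant for $E_0(\rho)/\rho$, with $\rho\in(0,1]$, is
\begin{equation}\label{eq:c}
c(\rho)=\psi(1)-\psi\Bigl(\frac1{1+\rho}\Bigr)=\int_0^1\frac{t^{-\rho/(1+\rho)}-1}{1-t}\,dt .
\end{equation}

We then prove a matching converse. For the Gaussian channel, and for a broad class of channels with smooth output densities, the smallest gap over all splittings of $n$ copies converges to $c(\rho)$, for every $\rho>0$. All these channels are therefore asymptotically extremal, and the limit depends neither on their capacity nor on their dispersion. The BEC is not extremal in this sense.

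Two devices in the direct part are borrowed. Independent virtual inputs joined by a many-to-one map come from rate splitting \cite{grant,caoyeh}. A random list of candidate inputs is a common tool in one-shot information theory, see for instance \cite{sfrl}, and our estimate for the first subchannel concerns the quantity used in contrastive estimation \cite{cpc}. We delete the entries of such a list one at a time and show that the resulting losses telescope. The converse rests on the observation that, in high dimension, every output density is nearly harmonic.

Section \ref{sec:pre} contains the definitions and a representation of the loss of a subchannel. Section \ref{sec:res} states the results in Theorem \ref{thm:main}, and continues with a convexity lemma, the proof of the theorem, and its interpretation. Section \ref{sec:con} concludes. The longer computations are in the Appendices.

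\section{Preliminaries}\label{sec:pre}
\subsection{Definition of Channel Splitting and $E_0$}
A channel $W$ is a family of densities $W(y|x)$ with respect to a fixed measure $dy$. It is a discrete memoryless channel (DMC) if both alphabets are finite. The capacity $C(W)$ is the supremum of $I(X;Y)$ over finitely supported inputs, and $W^n$ denotes $n$ independent copies of $W$. By the \emph{Gaussian channel} we mean the real channel with additive standard normal noise, where the inputs of $W^n$ must satisfy $\E|X|^2\leq nP$ for a given $P>0$. Logarithms are natural unless bits are mentioned. Throughout, $\rho>0$ and
\[
\alpha=\frac1{1+\rho},\qquad \beta=\frac{\rho}{1+\rho}.
\]

\begin{definition}[\cite{gallager}]
For a finitely supported input distribution $Q$,
\[
E_0(\rho,Q,W)=-\log\int\Bigl[\sum_xQ(x)W(y|x)^{\alpha}\Bigr]^{1+\rho}dy .
\]
\end{definition}

\begin{definition}
A \emph{splitting} of $W$ consists of independent, finitely valued random variables $U_1,\dots,U_m$ and a map $\varphi$. The channel input is $X=\varphi(U_1,\dots,U_m)$, and the output is $Y$. The $j$-th subchannel has input $U_j$ and output $(Y,U^{j-1})$, where $U^{j}=(U_1,\dots,U_j)$. We write $I_j$ and $E_{0,j}$ for its mutual information and its $E_0(\rho)$ under the law of $U_j$. We define
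\begin{equation}\label{eq:gap}
E_0^*(\rho,W)=\sup\sum_{j=1}^mE_{0,j},\qquad
\Gamma(\rho,W)=C(W)-\frac{E_0^*(\rho,W)}{\rho},
\end{equation}
where the supremum is over all $m$ and all splittings.
\end{definition}

Thus $E_0^*(1,W)$ is the best sum cut-off rate, and $\Gamma$ is the gap which splitting cannot remove.

\subsection{Description of the Gap by R\'enyi Information}
The ratio $E_{0,j}/\rho$ is Sibson's mutual information $I_\alpha(U_j;Y,U^{j-1})$ of order $\alpha$ \cite{sibson}. We call
\[
L_j=I_j-E_{0,j}/\rho
\]
the \emph{loss} of the $j$-th subchannel. The chain rule gives $\sum_jI_j=I(X;Y)$, so
\begin{equation}\label{eq:gaploss}
\Gamma(\rho,W)=\inf\Bigl\{C(W)-I(X;Y)+\sum_jL_j\Bigr\}.
\end{equation}

\subsection{An Alternative Representation of the Loss}
Let $p_j(y)$ be the density of $Y$ given $U^j$, and let $\zeta_j=p_j(Y)/p_{j-1}(Y)$. Let $\E'_j$ denote expectation when $(U^{j-1},Y)$ keeps its law and $U_j$ is drawn independently of this pair. Then $\E_j'[\zeta_jF]=\E[F]$ for any integrable $F=F(U^j,Y)$, and
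\begin{equation}\label{eq:rep}
I_j=\E_j'[\zeta_j\log\zeta_j],\qquad
e^{-E_{0,j}}=\E_j'\Bigl[\bigl(\E_j'[\zeta_j^\alpha\mid U^{j-1},Y]\bigr)^{1+\rho}\Bigr].
\end{equation}
Both directions of our result are governed by the function
\[
\ell(t)=t\log t+\frac{t^\alpha-t}{\beta},\qquad t\geq0 .
\]
As $t^{-\beta}-1\geq-\beta\log t$, it is non-negative and vanishes only at $0$ and $1$. Moreover, $\ell''(1)=\beta$.

\begin{lemma}\label{lem:rep}
Define $\lambda_j\in(0,1]$ by $\lambda_j^\beta=\E_j'[\zeta_j^\alpha]$. Then
\[
L_j\geq\lambda_j^{-1}\E_j'[\ell(\lambda_j\zeta_j)]\geq0\qquad\text{and}\qquad\log(1/\lambda_j)\leq I_j .
\]
\end{lemma}
\begin{IEEEproof}
Jensen's inequality in \eqref{eq:rep} gives $E_{0,j}\leq-\rho\log\lambda_j$, so $L_j\geq I_j+\log\lambda_j$. Expanding $\ell$ shows that $\lambda_j^{-1}\E_j'[\ell(\lambda_j\zeta_j)]=I_j+\log\lambda_j$. Both claims follow, since $\ell\geq0$.
\end{IEEEproof}

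\subsection{Smooth Channels}
\begin{definition}\label{def:smooth}
A channel of positive capacity, with a finite input alphabet and outputs in $\R^d$, is \emph{smooth} if the following two conditions hold.
\begin{enumerate}
\item Each density $W(\cdot|x)$ is positive, is three times continuously differentiable, and decays at least exponentially. The function $\log W(\cdot|x)$ and its derivatives up to order three grow at most polynomially.
\item Either the Fisher information $\mathcal I_x=\int|\nabla_yW(y|x)|^2/W(y|x)\,dy$ does not depend on $x$, or $d=1$ and the densities are linearly independent.
\end{enumerate}
\end{definition}

Every finite constellation of at least two points in Gaussian noise is smooth. The second condition is automatic for binary input channels with real outputs. We call two channels \emph{equivalent} if their $n$-th powers have the same $C$ and $E_0^*$ for every $n$.

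\begin{lemma}\label{lem:fisher}
Every smooth channel is equivalent to a smooth channel for which $\mathcal I_x$ equals the output dimension for all $x$.
\end{lemma}
\begin{IEEEproof}
Suppose $d=1$ and the densities are linearly independent. Then there is $\sigma\in C_c^\infty(\R)$ with $\E[\sigma(Y)|X=x]=-\mathcal I_x$ for all $x$. Take $B>\max|\sigma|$ and a function $\phi$ with $\phi'=\sqrt{B+\sigma}$. Append to $Y$ the output $\phi(Y)+Y'$, where $Y'$ is an independent standard normal variable. This leaves every $\zeta_j$ unchanged and preserves the first condition. The new Fisher information is $\mathcal I_x+\E[\phi'(Y)^2|X=x]+1=B+1$. In either case, a rescaling of the output now gives the claim.
\end{IEEEproof}

\section{Extremality Results}\label{sec:res}
The theorem bounds the gap of all channels and exhibits channels which attain the bound in the limit. It is proved in Section \ref{sub:proof}.

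\begin{theorem}\label{thm:main}
Let $c(\rho)$ and $\Gamma$ be defined by \eqref{eq:c} and \eqref{eq:gap}.

(\textit{Part 1}) If $\rho\in(0,1]$, then every channel $W$ of finite capacity satisfies
\[
0\leq\Gamma(\rho,W)\leq c(\rho).
\]
No smaller constant is valid for all DMCs.

(\textit{Part 2}) If $\rho>0$, and $W$ has a finite input alphabet or is the Gaussian channel, then
\[
\limsup_{n\to\infty}\Gamma(\rho,W^n)\leq c(\rho).
\]

(\textit{Part 3}) If $\rho>0$, and $W$ is smooth or is the Gaussian channel, then
\[
\lim_{n\to\infty}\Gamma(\rho,W^n)=c(\rho).
\]

(\textit{Part 4}) If $\rho>0$ and $W$ is a BEC, then
\[
\limsup_{n\to\infty}\Gamma(\rho,W^n)\leq\sum_{l=1}^\infty\Bigl[\frac{(1+1/l)^\beta-1}{\beta}-\log\Bigl(1+\frac1l\Bigr)\Bigr]<c(\rho).
\]
\end{theorem}

\begin{remark}
The lower bound in Part 3 covers all splittings, and hence also those with bijective label maps. The upper bounds use a many-to-one map and, for $W^n$, a number of subchannels exponential in $n$. We make no claim about the complexity of this scheme.
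\end{remark}

Since $c(1)=2\log2$, the case $\rho=1$ takes the following form.

\begin{corollary}
For a channel of finite capacity $C$ bits, the best sum cut-off rate per use with $n$ combined copies is at least $C-2/n$ bits, for every $n\geq1$. For a smooth channel it equals $C-(2+o(1))/n$ bits.
\end{corollary}

\begin{corollary}
For the Gaussian channel at any fixed signal to noise ratio $P$, the best sum cut-off rate of $n$ combined copies is $\frac n2\log_2(1+P)-2+o(1)$ bits.
\end{corollary}

\subsection{A Convexity Lemma}
For $x>0$, define
\[
\tau(x)=x\bigl[(1+1/x)^\beta-1\bigr],\qquad
G(x)=\int_0^x\Bigl[\frac{(1+1/s)^\beta-1}{\beta}-\log\Bigl(1+\frac1s\Bigr)\Bigr]ds .
\]
We set $\tau(0)=G(0)=0$ and $0\cdot G'(0)=0$. The next lemma, proved in Appendix I, is what makes the losses telescope.

\begin{lemma}\label{lem:G}
We have $0\leq\tau\leq\beta$. The function $G$ is increasing and strictly concave, and
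\begin{equation}\label{eq:Ginf}
G(\infty)=\int_0^1\frac{\ell(t)}{t(1-t)^2}\,dt=c(\rho).
\end{equation}
If $\rho\leq1$, there are concave functions $G_0,G_1,\dots$ with $0\leq G_k\leq G$ such that, for all $k\geq1$ and $x\geq0$,
\begin{equation}\label{eq:tele}
\frac{xG'(x)}k+\frac{1+\rho}{2k^2}\,\tau(x)^2\leq G_k(x)-G_{k-1}\Bigl(\frac{k-1}{k}x\Bigr).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:proof}
We begin with the splitting that gives all the upper bounds. Fix a finitely supported $Q$. Let $X\sim Q$ be sent through $W$, let $X_1',X_2',\dots$ be independent samples from $Q$ which are independent of $(X,Y)$, and put
\[
S_k=\sum_{i=1}^k\frac{W(Y|X_i')}{W(Y|X)},\qquad S_0=0 .
\]
The summands are exchangeable. Hence,
\begin{equation}\label{eq:exch}
\E[S_{k-1}\mid S_k]=\frac{k-1}kS_k .
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\kappa=\frac{1+\rho}2\max\{1,2^{\rho-1}\}$. The infimum of $\sum_jL_j$ over the splittings with $X\sim Q$ is at most
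\begin{equation}\label{eq:thin}
\sum_{k=1}^\infty\Bigl(\frac1k\E[S_kG'(S_k)]+\frac{\kappa}{k^2}\E[\tau(S_k)^2]\Bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U_1$ be a list of $m$ independent samples from $Q$. For $j=2,\dots,m$, let $U_j$ be uniform on $\{1,\dots,m-j+2\}$, and delete the entry at position $U_j$ of the current list. The surviving entry is $X$, and it has law $Q$.

The loss of the first subchannel vanishes as $m\to\infty$. Indeed, by Jensen's inequality given $(X,Y)$,
\[
L_1\leq I_1=\E\log\frac{W(Y|X)(1+S_{m-1})}{m\,p_0(Y)}
\leq\E\log\Bigl(1+\frac{W(Y|X)}{m\,p_0(Y)}\Bigr)\leq\frac1m\E\frac1{Q(X)} .
\]

Now consider the step $j$ which shortens the list from $k+1$ to $k$ entries. These $k+1$ entries are independent with law $Q$, and given $U^{j-1}$ each is equally likely to survive. Let $\pi_i$ be the probability that the $i$-th one survives given $(U^{j-1},Y)$, and let $\bar\pi_i=1-\pi_i$. Deleting it gives $\zeta_j=(k+1)\bar\pi_i/k$. With $T=\sum_i(\bar\pi_i^\alpha-\bar\pi_i)$, the formulas \eqref{eq:rep} become
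\[
I_j=\log\frac{k+1}k+\frac1k\E\sum_i\bar\pi_i\log\bar\pi_i,\qquad
\frac{E_{0,j}}\rho=\log\frac{k+1}k-\frac1\rho\log\E\Bigl(1+\frac Tk\Bigr)^{1+\rho}.
\]
Entries with $\pi_i=0$ contribute nothing to these sums. For the others, put $x_i=\bar\pi_i/\pi_i$. Then
\[
\bar\pi_i^\alpha-\bar\pi_i=\pi_i\tau(x_i),\qquad\ell(\bar\pi_i)=\pi_ix_iG'(x_i).
\]
In particular, $0\leq T\leq\beta<1$ and $T^2\leq\sum_i\pi_i\tau(x_i)^2$. We use $\log s\leq s-1$, and $(1+t)^{1+\rho}\leq1+(1+\rho)t+\rho\kappa t^2$ for $t\in[0,1]$, to get
\[
L_j\leq\frac1k\E\sum_i\ell(\bar\pi_i)+\frac\kappa{k^2}\E T^2
\leq\E\sum_i\pi_i\Bigl(\frac{x_iG'(x_i)}k+\frac{\kappa\,\tau(x_i)^2}{k^2}\Bigr).
\]
Averaging with the weights $\pi_i$ amounts to evaluating $x_i$ at the true survivor, where it has the law of $S_k$. Summing over $k$ and letting $m\to\infty$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bounds in Theorem \ref{thm:main}]
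Let $\rho\leq1$. By \eqref{eq:tele}, \eqref{eq:exch} and Jensen's inequality, the $k$-th term of \eqref{eq:thin} is at most $\E G_k(S_k)-\E G_{k-1}(S_{k-1})$. The series is therefore at most $G(\infty)=c(\rho)$. As $Q$ is arbitrary, \eqref{eq:gaploss} gives $\Gamma\leq c(\rho)$. Lemma \ref{lem:rep} gives $\Gamma\geq0$.

For Part 2, let $\rho>0$. By \eqref{eq:exch} and the concavity of $G$,
\begin{equation}\label{eq:lin}
\sum_k\frac1k\E[S_kG'(S_k)]=\E\sum_k(S_k-S_{k-1})G'(S_k)\leq c(\rho).
\end{equation}
We may assume $C(W)>0$. For a finite input alphabet, apply Lemma \ref{lem:thin} to $W^n$ with the input $Q^n$, where $Q$ achieves capacity. Then
\[
\E\sqrt{S_k}\leq k\,\E\sqrt{S_1}=k\,e^{-nE_0(1,Q,W)}\to0 .
\]
As $\tau$ is bounded and continuous at $0$, dominated convergence gives $\sum_kk^{-2}\E[\tau(S_k)^2]\to0$. For the Gaussian channel, obtain $Q_n$ by rounding a normal variable of variance $P$ towards zero on a finite grid. We choose the grids so that $Q_n$ converges weakly to the normal law and has mutual information at least $C(W)-n^{-2}$. Since $e^{-E_0(1,Q_n,W)}=\sum_{x,x'}Q_n(x)Q_n(x')e^{-(x-x')^2/8}$ stays away from $1$, the same argument applies.

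For Part 4, the increments of $S_k$ lie in $\{0,1\}$. The middle expression in \eqref{eq:lin} is then at most $\sum_{l\geq1}G'(l)$, which is less than $G(\infty)$ by strict concavity.
\end{IEEEproof}

We turn to the converse. Let $W$ be the Gaussian channel, or a smooth channel normalized as in Lemma \ref{lem:fisher}. Write $C=C(W)$, and let $N=nd$ be the output dimension of $W^n$. For each $n$, choose a splitting of $W^n$ which attains \eqref{eq:gaploss} to within $1/n$. By Part 2,
\begin{equation}\label{eq:bounded}
nC-I(X;Y)=O(1),\qquad\sum_jL_j=O(1).
\end{equation}
All limits below are taken as $n\to\infty$, and $\nabla$ and $\Delta$ are the gradient and the Laplacian in $y$. Define
\[
Z=-\nabla\log W^n(Y|X),\qquad\F_j=\sigma(Y,U^j),\qquad\bar Z_j=\E[Z|\F_j]=-\nabla\log p_j(Y).
\]
For the Gaussian channel, $Z$ is the noise. Note that $\bar Z_m=Z$. The following lemma is proved in Appendix II.

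\begin{lemma}\label{lem:J}
There is a constant $J>0$, depending only on $W$, such that $N^{-1}|Z-\bar Z_0|^2\to J$ in $L^1$.
\end{lemma}

We collect all the subchannels into one measure. For a function $F$ of $(j,U^j,Y)$, put
\[
\M[F]=\sum_j\lambda_j^{-1}\E_j'[F],
\]
and write $\M[F;\mathcal A]$ for the integral over a set $\mathcal A$. On the $j$-th component, we use the notation
\[
p=p_{j-1},\qquad q=\lambda_jp_j,\qquad\xi=\frac qp,\qquad
a=\frac{\nabla\log p}{\sqrt N},\qquad b=\frac{\nabla\log q}{\sqrt N}.
\]
Then $\nabla\xi=\sqrt N\,\xi\,(b-a)$. By Lemma \ref{lem:rep} and the definition of $\E_j'$,
\begin{equation}\label{eq:M}
\M[\ell(\xi)]\leq\sum_jL_j,\qquad\M[\xi F]=\sum_j\E[F(j,U^j,Y)].
\end{equation}
Where $\xi<1$, we also need the logarithmic gradient of the removed part $p-q$, namely
\[
g=\frac{\nabla\log(p-q)}{\sqrt N}=\frac{a-\xi b}{1-\xi}.
\]
The next two lemmas are proved in Appendices III and IV.

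\begin{lemma}\label{lem:flux}
For every $h\in C_c^\infty(0,1)$,
\[
\M\bigl[h(\xi)\,\xi\,|b-a|^2\bigr]\to J\int_0^1h(t)\,dt,\qquad
\M\bigl[h(\xi)\,\xi\;b\cdot(b-a)\bigr]\to0 .
\]
\end{lemma}

\begin{lemma}\label{lem:speed}
Let $A\subset(0,1)$ be compact, let $\eta\in(0,1)$, and let $\mathcal B$ be the set where $\xi\in A$ and either $|b|^2<1-J-\eta$ or $|g|>1+\eta$. Then
\[
\M\bigl[|b|^2;\,\xi\in A\bigr]=O(1),\qquad\M\bigl[|b-a|^2;\,\mathcal B\bigr]\to0 .
\]
\end{lemma}

\begin{IEEEproof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Take $h\in C_c^\infty(0,1)$ with $0\leq h\leq\ell$, and let $A$ be its support. Since $g-b=(a-b)/(1-\xi)$, we have
\begin{equation}\label{eq:gb}
|g|^2-|b|^2=\frac{|b-a|^2}{(1-\xi)^2}-\frac{2\,b\cdot(b-a)}{1-\xi}.
\end{equation}
Applying Lemma \ref{lem:flux} to each of the two terms gives
\[
\M\bigl[h(\xi)(|g|^2-|b|^2)\bigr]\to J\int_0^1\frac{h(t)}{t(1-t)^2}\,dt .
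\]
By \eqref{eq:gb}, Lemma \ref{lem:speed} and the Cauchy--Schwarz inequality, the set $\mathcal B$ contributes $o(1)$ to the left side. On the rest of $\{\xi\in A\}$, we have $|g|^2-|b|^2\leq J+4\eta$. Letting $n\to\infty$ and then $\eta\to0$, we obtain from \eqref{eq:M} that
\begin{equation}\label{eq:density}
\liminf_n\sum_jL_j\geq\liminf_n\M[h(\xi)]\geq\int_0^1\frac{h(t)}{t(1-t)^2}\,dt .
\end{equation}
As $h$ increases to $\ell$ on $(0,1)$, the right side tends to $c(\rho)$ by \eqref{eq:Ginf}. Together with Part 2, this proves Part 3.

It remains to prove the optimality claim in Part 1. Let $W$ have the inputs $\pm1$ and additive standard normal noise, and let $\eta>0$. By Part 3, $\Gamma(\rho,W^n)>c(\rho)-\eta$ for some $n$. Quantize the output of $W^n$ to finitely many values, losing less than $\eta$ in capacity. The integrand in the definition of $E_0$ is concave and homogeneous of degree one in the densities, so quantization does not increase any $E_{0,j}$. The resulting DMC has a gap larger than $c(\rho)-2\eta$.
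\end{IEEEproof}

\subsection{Extremality of R\'enyi Information}
The direct part holds for each input distribution separately. It can thus be read as a sharp bound on the failure of the chain rule for Sibson's information.

\begin{corollary}
Let $\alpha\in[1/2,1)$, let $X$ be finitely valued, and let $Y$ be the output of a channel with input $X$. Then
\[
0\leq I(X;Y)-\sup\sum_jI_\alpha(U_j;Y,U^{j-1})\leq\psi(1)-\psi(\alpha),
\]
where the supremum is over the splittings which produce the law of $X$. The upper bound is the best possible constant.
\end{corollary}
\begin{IEEEproof}
The inequalities follow from Lemmas \ref{lem:rep} and \ref{lem:thin} and the telescoping argument above. For optimality, take the DMC constructed in the last proof, with a capacity achieving input.
\end{IEEEproof}

\subsection{Interpretation of the Extremality Results}
The following picture is not needed for the proofs. Fix an output and follow the list of Lemma \ref{lem:thin} as it shrinks. While the list is very long, a deletion hardly changes the output density, so $\xi\approx1$. Once it is short, the output identifies the survivor, so $\xi\approx0$ or $\xi\approx1$. The function $\ell$ vanishes in both regimes. The whole loss is paid during the passage from one regime to the other. The noise decides when the passage occurs, but not what it costs, and this is why the dispersion does not appear in the limit.

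Inequality \eqref{eq:density} says that no splitting of a smooth channel with a bounded gap can hurry this passage. In the limit, the law of $\xi$ under $\M$ dominates the density $1/(t(1-t)^2)$ on $(0,1)$. On the BEC, the survivor competes with an integer number of equally likely entries, and the integral is replaced by a smaller sum. At $\rho=1$, the bound in Part 4 is about $0.38$ bits.

\section{Conclusions}\label{sec:con}
With unrestricted splitting and $\rho\in(0,1]$, the capacity of a channel determines $E_0(\rho)/\rho$ up to the additive constant $c(\rho)$, and this constant is optimal. For every $\rho>0$, it is the exact limiting gap of the Gaussian channel and of every smooth channel.

Our converse differentiates with respect to the output, so it does not determine the limit for the powers of a fixed DMC. We expect the limit for the BSC to be $c(\rho)$, but we have proved only the upper bound. The exact limit for the BEC is also left open.

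\section*{Appendices}
The four appendices prove Lemmas \ref{lem:G}, \ref{lem:J}, \ref{lem:flux} and \ref{lem:speed}, in this order. The letter $K$ denotes constants which do not depend on $n$ and may change from line to line. We write $\|\cdot\|_k$ for the $L^k$ norm and $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm.

For fixed $n$, each $p_j$ is a finite mixture of the densities $W^n(\cdot|x)$. It decays exponentially, and $\log p_j$ has polynomial growth together with its derivatives up to order three. This justifies the integrations by parts in Appendices II and III.

\subsection*{Appendix I}
\begin{IEEEproof}[Proof of Lemma \ref{lem:G}]
Differentiation gives
\[
\tau'(x)=\alpha\beta\int_0^{1/x}s(1+s)^{\beta-2}ds,\qquad
\gamma(x):=-G''(x)=\frac{(1+1/x)^\beta-1}{x(1+x)}=\frac{\tau(x)}{x^2(1+x)} .
\]
Hence $\tau$ increases from $0$ to $\beta$, the function $\gamma$ is positive and decreasing, and $x^3\gamma(x)$ is increasing. With $t=x/(1+x)$, we have $G'(x)=\ell(t)/t>0$ and $dx=dt/(1-t)^2$. This is the first equality in \eqref{eq:Ginf}. As $xG'(x)$ vanishes at $0$ and at $\infty$, we also get
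\[
G(\infty)=\int_0^\infty x\gamma(x)\,dx=\int_0^1\frac{t^{-\beta}-1}{1-t}\,dt=c(\rho).
\]

Now let $\rho\leq1$, so that $\beta\leq1/2$. Put $H(x)=\frac14(G(x)-xG'(x))$. Then $0\leq H\leq G/4$ and $H'=x\gamma/4$. The monotonicity of $x^3\gamma$ gives $H''\geq-\gamma/2$. From $(1+s)^\beta\leq1+s/2$, we find
\[
\tau'(x)\leq\frac{\alpha\beta}{2x(1+x)}\leq\frac{\alpha}{4x(1+x)} .
\]
Thus $(1+\rho)\tau\tau'\leq H'$, and so
\begin{equation}\label{eq:H}
\tfrac{1+\rho}2\,\tau^2\leq H .
\end{equation}
Define $G_k=G-t_kH$ with $t_k=2/(2k+1)$. Then $0\leq G_k\leq G$ and $-G_k''\geq(1-t_k/2)\gamma\geq0$. Since $t_{k-1}-t_k\geq k^{-2}$, we have $G_k-G_{k-1}\geq H/k^2$. In view of \eqref{eq:H}, it suffices to show that
\[
G_{k-1}(x)-G_{k-1}(x-x/k)\geq xG'(x)/k .
\]
For $k=1$, the left side is $(G(x)+xG'(x))/2\geq xG'(x)$. For $k\geq2$, Taylor's formula at $x$ and the monotonicity of $\gamma$ bound it from below by
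\[
\frac{xG'(x)}k+x^2\gamma(x)\Bigl[\frac{1-t_{k-1}/2}{2k^2}-\frac{t_{k-1}}{4k}\Bigr].
\]
The bracket is non-negative because $t_{k-1}=2/(2k-1)\leq2/(k+1)$.
\end{IEEEproof}

\subsection*{Appendix II}
\begin{IEEEproof}[Proof of Lemma \ref{lem:J}]
Let $p^*$ be the $n$-fold product of the capacity achieving output density of $W$, and put $f=p_0/p^*$. We have
\[
I(X;Y)+D(p_0\|p^*)=\E\,D(W^n(\cdot|X)\|p^*)\leq nC .
\]
For a finite input alphabet, this is the saddle point property of capacity \cite[Ch.~5]{pw}. For the Gaussian channel, it is a direct computation. By \eqref{eq:bounded}, $D(p_0\|p^*)=O(1)$. Consequently, $\E|\log f(Y)|=O(1)$. Moreover, by the data processing inequality, events whose probability vanishes under $p^*$ also have vanishing probability under $p_0$.

Let $s=-\nabla\log p^*$, and define $J$ by $\int p^*|s|^2=\int p^*\dv s=(1-J)N$. Under the capacity achieving product input, we have $s(Y)=\E[Z|Y]$ and $\E|Z|^2=N$, and so $JN=\E|Z-s(Y)|^2$. If this were zero, all inputs in use would have the same output density, contradicting $C>0$. Hence $J>0$.

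By the law of large numbers, $|s|^2/N$ and $(\dv s)/N$ tend to $1-J$ in probability under $p^*$. The same then holds under $p_0$, with which we work from now on.

For a vector field $v(x,y)$, write $v^\dagger=Z\cdot v-\dv v$. Integration by parts gives $\E[\chi(Y)v^\dagger]=\E[v\cdot\nabla\chi(Y)]$. Given $X$, each of $|Z|^2-N$, $Z^\dagger$ and $s^\dagger$ is a sum of $n$ independent centered terms, and each has second moment $O(N)$. In the Gaussian case, this uses $\E|X|^2\leq nP$. As $Z\cdot s=\dv s+s^\dagger$, it follows that $|Z-s(Y)|^2/N\to J$ in probability.

Next, $\bar Z_0-s=-\nabla\log f$. Taking $v=Z-s$ and $\chi=\arctan(\log f)$, we get
\[
\E\,\frac{|\nabla\log f|^2}{1+(\log f)^2}=-\E[\chi\,v^\dagger]=O(\sqrt N).
\]
Since $\log f(Y)$ is tight, $|\bar Z_0-s(Y)|^2/N\to0$ in probability. Thus $|Z-\bar Z_0|^2/N\to J$ in probability. This sequence is bounded in $L^2$, so it converges in $L^1$.
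\end{IEEEproof}

\subsection*{Appendix III}
We first make precise the statement that $p$ and $q$ are nearly harmonic. Define, at the point $(X,Y)$,
\[
\mathcal R=\frac{\bigl||Z|^2-N\bigr|+\|\nabla Z\|_{\rm HS}}N+\frac{|\Delta W^n|}{N\,W^n}+\frac{|\Delta\nabla W^n|}{N^{3/2}\,W^n}.
\]
Given $X$, both $|Z|^2-N$ and $R=\Delta W^n/W^n$ are sums of $n$ independent centered terms whose moments are bounded uniformly in $X$. The matrix $\nabla Z$ is block diagonal, and $\Delta\nabla W^n/W^n=\nabla R-RZ$. Hence $\|\mathcal R\|_k=O(N^{-1/2})$ for every $k$.

On the $j$-th component of $\M$, put
\[
\epsilon=\E[\mathcal R|\F_{j-1}]+\E[\mathcal R|\F_j],\qquad r=\frac{\Delta p}{Np},\qquad r'=\frac{\Delta q}{Nq}.
\]
A derivative of $p_j$ divided by $p_j$ is the conditional mean, given $\F_j$, of the same expression for $W^n$. Also, $\nabla^2\log p_j={\rm Cov}(Z|\F_j)-\E[\nabla Z|\F_j]$. Therefore,
\begin{equation}\label{eq:eps}
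|r|\leq\epsilon,\qquad|a|^2\leq1+\epsilon,\qquad\frac{|\Delta\nabla p|}{N^{3/2}p}\leq\epsilon,\qquad\|\nabla a\|_{\rm HS}\leq\sqrt N(1+\epsilon),
\end{equation}
and the same bounds hold for $r'$, $b$ and $q$.

\begin{lemma}\label{lem:omega}
Let $\vartheta(t)=\min\{|t|,t^2\}$ and $\omega=\xi\,\bigl(\vartheta(\log\xi)+|b-a|^2\bigr)$. Then $\M[\omega]=O(1)$, and $\M[\omega\epsilon^k]\to0$ for every integer $k\geq1$. Moreover, $\Lambda_1=N^{-1}\sum_j|\bar Z_j-\bar Z_{j-1}|^2$ satisfies $\|\Lambda_1\|_2=O(1)$.
\end{lemma}
\begin{IEEEproof}
Burkholder's inequality \cite{burk} bounds the $L^2$ norm of the quadratic variation of a real martingale by a constant times the squared $L^4$ norm of its final value. Applied to each coordinate of $\bar Z_j$, it gives $\|\Lambda_1\|_2=O(1)$. By \eqref{eq:M} and Lemma \ref{lem:J},
\begin{equation}\label{eq:total}
\M[\xi|b-a|^2]=\E\Lambda_1=N^{-1}\E|Z-\bar Z_0|^2\to J .
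\end{equation}
Comparing the two sides near $0$, $1$ and $\infty$ shows that
\[
t\,\vartheta(\log t)\leq K\ell(t),\qquad t\,\vartheta(\log t)\leq K(t\log t-t+1).
\]
The first inequality, with \eqref{eq:bounded}, \eqref{eq:M} and \eqref{eq:total}, gives $\M[\omega]=O(1)$.

Let $\theta_j=\vartheta(\log\zeta_j)$ and $\Lambda_2=\sum_j\theta_j$. We claim that $\|\Lambda_2\|_2=O(N)$. Choose a constant $B$ with $W^n\leq B^N$, and put $\Xi=\max_j\log(B^N/p_j(Y))$. For the density $\nu(y)=\prod_{i=1}^N\frac12e^{-|y_i|}$, the sequence $\nu(Y)/p_j(Y)$ is a positive martingale of mean one. Its maximum exceeds $e^t$ with probability at most $e^{-t}$. Since $\E|Y|^2=O(N)$, we get $\|\Xi\|_2=O(N)$.

We have $\theta_j\leq\Xi$. The second inequality above gives $\E[\theta_i|\F_{i-1}]\leq K\,\E[\log\zeta_i|\F_{i-1}]$, and hence
\[
\E\Bigl[\sum_{i>j}\theta_i\Bigm|\F_j\Bigr]\leq K\log\frac{B^N}{p_j(Y)}\leq K\Xi .
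\]
Expanding the square yields $\E\Lambda_2^2\leq K\,\E[\Xi\Lambda_2]$, and the claim follows from the Cauchy--Schwarz inequality.

The function $\vartheta$ is $2$-Lipschitz, and $\sum_j\log(1/\lambda_j)\leq nC$ by Lemma \ref{lem:rep}. So, for $k\geq3$, \eqref{eq:M} and Doob's maximal inequality give
\[
\M[\omega\epsilon^k]\leq\E\Bigl[(\Lambda_1+\Lambda_2+2nC)\bigl(2\max_j\E[\mathcal R|\F_j]\bigr)^k\Bigr]=O(N^{1-k/2}).
\]
The cases $k=1,2$ follow from H\"older's inequality and $\M[\omega]=O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:flux}]
Let $\bar h=\int_0^1h$, and define $\Psi$ on $(0,\infty)$ by $t\Psi''(t)=h(t)-\bar h$ and $\Psi(1)=\Psi'(1)=0$. Then $|\Psi'(t)|\leq K|\log t|$ and
\[
\Psi(t)=t\Psi'(t)-\int_0^t(h-\bar h).
\]
As $\Psi$ also vanishes to second order at $1$, we have $|\Psi(\xi)|\leq K\omega$. The identity $\int\Delta(p\,\Psi(\xi))\,dy=0$, averaged over $U^j$ and summed over $j$ with the weights $\lambda_j^{-1}$, reads
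\[
\M\bigl[(h(\xi)-\bar h)\,\xi\,|b-a|^2\bigr]=-\M[\Psi(\xi)\,r]-\M\bigl[\xi\Psi'(\xi)(r'-r)\bigr].
\]
The first term on the right is at most $K\M[\omega\epsilon]$ in absolute value. So is the part of the second term where $|\log\xi|\geq1$. By the Cauchy--Schwarz inequality and the orthogonality of martingale increments, the remaining part is at most
\[
K\,\M[\omega]^{1/2}\,\M[\xi(r'-r)^2]^{1/2}\leq K\|R\|_2/N\to0 .
\]
The first claim now follows from \eqref{eq:total}.

For the second claim, let $\phi(t)=-\int_t^\infty h(u)\,du/u$. This function is bounded and vanishes to the right of the support of $h$, so $\xi|\phi(\xi)|\leq K\omega$. The identity $\int\dv(\phi(\xi)\nabla q)\,dy=0$ gives
\[
\M\bigl[h(\xi)\,\xi\;b\cdot(b-a)\bigr]=-\M[\xi\,\phi(\xi)\,r'],
\]
which tends to zero by Lemma \ref{lem:omega}.
\end{IEEEproof}

\subsection*{Appendix IV}
\begin{IEEEproof}[Proof of Lemma \ref{lem:speed}]
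On $\{\xi\in A\}$ we have $1\leq K\omega$, so the first claim follows from \eqref{eq:eps} and Lemma \ref{lem:omega}. We treat the two parts of $\mathcal B$ separately.

\emph{The set where $|b|$ is small.} The conditional mean minimizes the conditional squared error. Hence,
\[
|b|^2\geq N^{-1}\E\bigl[|Z|^2-|Z-\bar Z_0|^2\bigm|\F_j\bigr].
\]
By Lemma \ref{lem:J}, $(|Z|^2-|Z-\bar Z_0|^2)/N\to1-J$ in $L^1$. By Doob's inequality, the event $\mathcal A$ that $|b|^2<1-J-\eta$ for some $j$ has vanishing probability. Therefore,
\[
\M\bigl[\xi|b-a|^2;\,|b|^2<1-J-\eta\bigr]\leq\|\Lambda_1\|_2\,\Prob[\mathcal A]^{1/2}\to0 .
\]
This is enough, as $\xi$ is bounded below on $A$.

\emph{The set where $|g|$ is large.} The difference $p-q$ need not be a positive mixture of the channel densities, so \eqref{eq:eps} does not apply to $g$. We use a convex test function instead. Put $w=a-\xi b$ and $V=(\xi,w)$, so that
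\[
pV=\bigl(q,\ \nabla(p-q)/\sqrt N\bigr).
\]
Fix $0<\delta<\min A$ with $6\delta\leq\eta\,(1-\max A)$, and define
\[
\Theta(\xi,w)=\sqrt{|w|^2+\delta^2}-(1-\xi)+\delta e^{-\xi}-5\delta .
\]
This is a convex function of $w$ plus a convex function of $\xi$. Its gradient and the operator norm of its Hessian are bounded by constants independent of $N$. Moreover,
\begin{equation}\label{eq:Theta}
|w|-(1-\xi)-5\delta\leq\Theta\leq|w|-(1-\xi)-3\delta .
\end{equation}
Let $\phi$ be smooth and convex, with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[\delta,\infty)$. Let $\chi$ be smooth, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,\infty)$. Put $\Phi=\chi(\xi)\phi(\Theta)$. With $D$ denoting differentiation in $V$, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{\Delta(p\,\Phi(V))}{Np}=\Phi r+D\Phi\cdot\Bigl(\frac{\Delta(pV)}{Np}-rV\Bigr)+\frac1N\sum_{i=1}^ND^2\Phi(\partial_iV,\partial_iV).
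\end{equation}
All terms vanish outside $\mathcal S=\{\xi\geq\delta/2,\ \Theta\geq0\}$.

Since $w=(1-\xi)a-\xi(b-a)$, the bounds \eqref{eq:eps} and \eqref{eq:Theta} show that $(2+\epsilon)|1-\xi|+\xi|b-a|\geq3\delta$ on $\mathcal S$. Considering $\xi\leq2$ and $\xi>2$ separately, we deduce that
\[
1+\xi\leq K(1+\epsilon)^2\omega\qquad\text{on }\mathcal S .
\]
Also, $|\Phi|+|V|\leq K(1+\xi)(1+\epsilon)$ and $|D\Phi|\leq K(1+\epsilon)$. By \eqref{eq:eps}, the first two terms on the right of \eqref{eq:chain} are thus at most $K\epsilon(1+\epsilon)^4\omega$ in absolute value. Their integral under $\M$ tends to zero by Lemma \ref{lem:omega}.

Consider the last term on $\mathcal S\cap\{\xi<\delta\}$. Here $|w|\leq(1+\epsilon)(1+\delta)$, so \eqref{eq:Theta} forces $\epsilon\geq\delta/2$. The operator norm of $D^2\Phi$ is at most $K(1+\epsilon)$, and \eqref{eq:eps} gives $\|\nabla V\|_{\rm HS}^2\leq KN(1+\epsilon)^4$. Hence the term is at most $K\epsilon^5\omega$ in absolute value, and its integral over this set tends to zero as well.

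On $\{\xi\geq\delta\}$ we have $\Phi=\phi(\Theta)$. By convexity, the last term of \eqref{eq:chain} is then at least
\[
\delta\,\phi'(\Theta)\,e^{-\xi}\,\xi^2|b-a|^2\geq0 .
\]
Multiply \eqref{eq:chain} by $p$, and integrate in $y$ against dilations of a fixed smooth cutoff function. The left side tends to zero, because $p\,\Phi(V)$ is integrable. Apply Fatou's lemma to the non-negative term, and then average and sum as before. The preceding estimates give
\[
\M\bigl[\phi'(\Theta)\,e^{-\xi}\,\xi^2|b-a|^2;\,\xi\geq\delta\bigr]\to0 .
\]
Finally, if $\xi\in A$ and $|g|>1+\eta$, then \eqref{eq:Theta} gives $\Theta\geq(1-\xi)\eta-5\delta\geq\delta$, so $\phi'(\Theta)=1$. This completes the proof.
\end{IEEEproof}

\begin{thebibliography}{20}
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{guess} E. Ar\i kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
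\bibitem{glm} A. Guill\'en i F\`abregas, I. Land, and A. Martinez, ``Extremes of error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{alsan} M. Alsan, ``Extremality for Gallager's reliability function $E_0$,'' arXiv preprint, Dec. 2013.
\bibitem{massey} J. L. Massey, ``Capacity, cutoff rate, and coding for a direct-detection optical channel,'' \emph{IEEE Trans. Commun.}, vol. 29, pp. 1615--1621, 1981.
\bibitem{pinsker} M. S. Pinsker, ``On the complexity of decoding,'' \emph{Problemy Peredachi Informatsii}, vol. 1, no. 1, pp. 113--116, 1965.
\bibitem{split} E. Ar\i kan, ``Channel combining and splitting for cutoff rate improvement,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006; arXiv:cs/0508034.
\bibitem{imai} H. Imai and S. Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, pp. 371--377, 1977.
\bibitem{polar} E. Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 3051--3073, 2009.
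\bibitem{origin} E. Ar\i kan, ``On the origin of polar coding,'' arXiv:1511.04838, 2015.
\bibitem{at} M. Alsan and E. Telatar, ``Submartingale property of $E_0$ under the polarization transformations,'' arXiv:1207.6788, 2012.
\bibitem{gry} V. Guruswami, A. Riazanov, and M. Ye, ``Ar\i kan meets Shannon: Polar codes with near-optimal convergence to channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{wd} H.-P. Wang and I. M. Duursma, ``Polar codes' simplicity, random codes' durability,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{grant} A. J. Grant, B. Rimoldi, R. L. Urbanke, and P. A. Whiting, ``Rate-splitting multiple access for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 47, 2001.
\bibitem{caoyeh} J. Cao and E. M. Yeh, ``Asymptotically optimal multiple-access communication via distributed rate splitting,'' arXiv:cs/0605041, 2006.
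\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{cpc} A. van den Oord, Y. Li, and O. Vinyals, ``Representation learning with contrastive predictive coding,'' arXiv:1807.03748, 2018.
\bibitem{sibson} R. Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 14, 1969.
\bibitem{pw} Y. Polyanskiy and Y. Wu, \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.
\bibitem{burk} D. L. Burkholder, ``Martingale transforms,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\end{thebibliography}

\end{document}
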